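# THE NUMBER OF PLOTS NEEDED FOR SUFFICIENT DIMENSION REDUCTION WITH NORMAL AND ELLIPTICAL PREDICTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphical regression looks for the central subspace through plots of the response against $k$ linear combinations of $p$ standardized predictors. We ask how many such marginal views, each read as a distribution with increasing accuracy, are needed to estimate consistently every central subspace of dimension at most $d$. Put $\rho_d(n)=\sum_{r=1}^n\min(r,d)$. For normal predictors and $d\le k<p$ the answer is $\lceil\rho_d(p)/\rho_d(k)\rceil$, except in an explicit range where it is 3 rather than 2. For elliptical predictors with a density and an exponential moment, any $k<p$ and $p\ge3d$, it is $dp/\rho_d(k)$ up to a term bounded independently of $p$. The lower bounds allow adaptive and randomized choices, while the matching procedures select all views in advance. No finite number of views suffices if the exponential moment is weakened to finite moments of all orders or, when $k<d$, if ellipticity is dropped.

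*Key words and phrases:* Central subspace, graphical regression, marginal views, lower bounds, adaptive procedures.

## 1. Introduction

Sufficient dimension reduction replaces a standardized predictor $Z\in\mathbb R^p$ by a projection that is equally informative about a response $Y\in\mathbb R$. Write $P_S$ for the orthogonal projection on a subspace $S$, and $Q_S=I-P_S$. One calls $S$ a *dimension-reduction subspace* (DRS) if $Y\perp\!\!\!\perp Z\mid P_SZ$. A DRS contained in all others is the *central subspace* $S_{Y|Z}$, and its dimension is the *structural dimension*.

Graphical regression (Cook and Wetzel (1993), Cook (1994, 1998)) seeks this subspace through *marginal views* $\{Y,P_TZ\}$, where the *window* $T$ has a dimension $k$ small enough for plotting. Chiaromonte and Cook (2002) organized the search as an iteration: find the marginal central subspace $S_{Y|P_TZ}$, discard the rest of $T$, and repeat. They guarantee success when the views are efficient, meaning $S_{Y|P_TZ}=P_TS_{Y|Z}$, and $k$ exceeds the dimension of the part of $S_{Y|Z}$ not supplied by a non-graphical method. They also observe that as few as $p/2$ plots may be enough, against the $p(p-1)/2$ suggested by Li (1992).

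We determine how far the number of plots can be lowered, and show that the restriction on $k$ can be removed. We know of no earlier lower bound for this problem.

### 1.1 *A small illustration*

Let $Z\sim N(0,I)$, and let $Y$ be binary with $Z\mid Y=1\sim N(0,I-M)$, where $M$ is a small positive semidefinite matrix of rank 2. The central subspace is the range of $M$. Almost every two-dimensional window has $S_{Y|P_TZ}=T$, so the iteration discards nothing.

The plots are nevertheless informative. Each shows the three numbers that make up $P_TMP_T$, while $M$ has $2p-1$ free parameters. This suggests that $\lceil(2p-1)/3\rceil$ plots are needed. We prove that they are, and that this many suffice for *every* regression with normal predictors and structural dimension at most 2. With three-dimensional windows the number becomes $\lceil(2p-1)/5\rceil$, whereas the iteration needs $p-2$.

### 1.2 *What lies ahead*

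Section 2 defines the problem and shows that the existing iteration is optimal among methods that extract only a subspace from each plot. Section 3 gives the main results, and Section 4 the procedures that attain them. Section 5 examines the assumptions on the predictor, and Section 6 contains a discussion. Proofs are collected in the Appendix.

## 2. Views, readings and procedures

Fix $1\le k<p$ and $1\le d<p$. We consider regressions whose central subspace $S=S_{Y|Z}$ exists and has dimension at most $d$. Nothing else is assumed about $Y\mid Z$.

A window is a $k$-dimensional subspace $T$, and we identify its view with the law of $(Y,P_TZ)$. A *reading at resolution* $\tau$ is any probability law within distance $\tau$ of the view in the bounded Lipschitz metric.

Given $\tau$, a *procedure with $m$ views* selects windows $T_1,\dots,T_m$ in turn and returns a subspace $\hat S$. Each choice is a Borel function of a random seed and of the earlier readings. The procedure is *consistent* over a class of regressions if, for each member and whatever readings are supplied,

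$$\|P_{\hat S}-P_S\|\to0\quad\text{in probability as }\tau\to0 .$$

In particular it must find the structural dimension. We write $V$ for the least number of views of a consistent procedure, with $V=\infty$ if there is none.

Our procedures use only finitely many expectations of bounded functions, chosen in advance. They therefore remain consistent when the readings are empirical laws of $n$ observations and $\tau=n^{-1/2}$. The lower bounds of Sections 2 and 3 hold even for exact readings, so they also apply when each view is drawn from its own independent sample. What the definition excludes is matching individual observations across plots, which amounts to rebuilding the full data set.

### 2.1 *Using marginal central subspaces alone*

Suppose $k>d$ and the views are efficient. Each step of the iteration then removes at least $k-d$ dimensions, and one view finishes the search once at most $k$ dimensions remain. This takes at most $\lceil(p-d)/(k-d)\rceil$ views. No better use of the same information is possible.

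PROPOSITION 2.1. *Let $Z\sim N(0,I)$, and suppose a procedure is told only $S_{Y|P_TZ}$ for each of its windows. If $k\le d$, it cannot be consistent with finitely many views. If $k>d$, it needs at least $\lceil(p-d)/(k-d)\rceil$ views.*

Any improvement must thus use the shape of the dependence seen in the plots.

## 3. The number of views

Let

$$\rho_d(n)=\sum_{r=1}^n\min(r,d)=\begin{cases}n(n+1)/2,&n\le d,\\ dn-d(d-1)/2,&n\ge d.\end{cases}$$

This is the dimension of the set of $n\times n$ positive semidefinite matrices of rank at most $d$. Throughout, $\rho$ stands for $\rho_d(k)$.

PROPOSITION 3.1. *Let $Z\sim N(0,I)$ and $d\le k<p$. Over all regressions of structural dimension at most $d$,*

$$V=\left\lceil\frac{\rho_d(p)}{\rho_d(k)}\right\rceil=\left\lceil\frac{2p-d+1}{2k-d+1}\right\rceil,\tag{3.1}$$

*except when $2k-d+2\le p\le 2k-(d-1)/2$. In that range the formula gives 2, but $V=3$.*

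The exceptional range is empty for $d\le2$. For $k\le3$ it consists of the single case $k=d=3$, $p=5$.

The next result covers windows of any size and elliptical predictors, which are spherical after standardization. Views of such predictors are in general not efficient.

PROPOSITION 3.2. *Let $Z$ have a given spherical density, with $Ee^{c|Z|}<\infty$ for some $c>0$. Let $1\le k<p$ and $p\ge3d$. Over all regressions of structural dimension at most $d$,*

$$\frac{d(p-d)}{\rho_d(k)}\le V\le\frac{d(p+d)}{\rho_d(k)}+4d.\tag{3.2}$$

*The procedure giving the upper bound does not use the law of $Z$.*

Hence $dp/3+O(1)$ three-dimensional plots, that is, views with $k=2$, recover a central subspace of any fixed dimension $d$. For normal predictors and $p\ge6$, the three propositions compare as follows.

| $k$ | $d$ | Marginal central subspaces only | $V$ |
|---|---|---|---|
| 2 | 1 | $p-1$ | $\lceil p/2\rceil$ |
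| 2 | 2 | $\infty$ | $\lceil(2p-1)/3\rceil$ |
| 2 | $\ge3$ | $\infty$ | $dp/3+O(1)$ |
| 3 | 1 | $\lceil(p-1)/2\rceil$ | $\lceil p/3\rceil$ |
| 3 | 2 | $p-2$ | $\lceil(2p-1)/5\rceil$ |
| 3 | 3 | $\infty$ | $\lceil(p-1)/2\rceil$ |
| 3 | $\ge4$ | $\infty$ | $dp/6+O(1)$ |

For large $p$, then, $\lceil p/2\rceil$ plots suffice with $k=2$ exactly when $d=1$, and with $k=3$ exactly when $d\le3$.

### 3.1 *Why fewer views fail*

The lower bounds come from families like that of Subsection 1.1, in which a view depends on only $\rho$ numbers. We arrange that the law of $Y$, and the moments of $Z\mid Y$ up to any prescribed order, are constant over the family. Thus *the lower bounds in Propositions 2.1, 3.1 and 3.2 remain valid when these quantities are given for free*. In particular, pre-processing by ordinary least squares, sliced inverse regression, sliced average variance estimation or principal Hessian directions does not help in the worst case.

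Counting parameters is not by itself a proof, because windows may depend on earlier readings and on $\tau$. Krieg *et al.* (2024) showed that $\lceil\log_2D\rceil+1$ adaptive continuous measurements locate a point of $\mathbb R^D$ to any precision. Lemma A.1 rules this out for measurements drawn from a fixed semialgebraic family.

## 4. Graphical estimation by tilting windows

Our procedures estimate a few gradients of a transform of the joint law. Fourier transforms were used to estimate central subspaces by Zhu and Zeng (2006). Finite-difference gradients were used to learn ridge functions from point evaluations by Fornasier *et al.* (2012) and Tyagi and Cevher (2014), whose setting is closest to our case $k=1$. The new step is to extract $\rho$ directional derivatives from a single view, although only $k$ vectors can be moved.

### 4.1 *Gradients that span the central subspace*

With $\operatorname{cas}=\cos+\sin$, put

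$$F(y,z)=E\operatorname{cas}(y\arctan Y+z'Z),\qquad y\in\mathbb R,\ z\in\mathbb R^p.$$

A reading of $T$ gives $F(y,z)$ for $z\in T$ with error $O(\tau)$, uniformly on bounded sets. Let $\nabla F$ denote the gradient in $z$.

PROPOSITION 4.1. *Under the assumptions of Proposition 3.1 or 3.2, $F$ is analytic, and for $z\notin S$*

$$\nabla F(y,z)=G(y,z)+\lambda(y,z)z,\qquad G(y,z)\in S,\quad\lambda(y,z)\in\mathbb R.\tag{4.1}$$

*If $Z$ is normal, $\lambda=-F$. If $(y_1,x_1),\dots,(y_d,x_d)$ have a joint density, the vectors $G(y_a,x_a)$ span $S$ almost surely.*

We call such points $(y_a,x_a)$ *anchors*.

### 4.2 *Tilting a window*

Let $x_1,\dots,x_k$ be an ordered basis of a window $T_0$, and let $\phi_1,\dots,\phi_k\in\mathbb R^p$. Put

$$h=\tau^{1/(2k)},\qquad h_r=h^{2(k-r)+1}.$$

The corresponding *tilt* of $T_0$ is a window containing the vectors $x_r+h_r\phi_r$, $r=1,\dots,k$. Each axis is moved much further than the one before it.

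PROPOSITION 4.2. *Let $F$ be twice continuously differentiable and fix $y_1,\dots,y_k$. Readings of $T_0$ and of its tilt determine, with error $O(h)$, all the numbers*

$$\phi_r'\nabla F(y_i,x_i),\qquad1\le i\le r\le k.$$

An anchor in position $i$ therefore receives $k-i+1$ directional derivatives. If anchors fill the first $\min(k,d)$ positions, they receive $\rho$ in total.

### 4.3 *The procedure for normal predictors*

Let $d\le k$. Draw $x_1,\dots,x_k$ and $y_1,\dots,y_d$ as independent standard normals, and read $T_0=\operatorname{Span}(x_1,\dots,x_k)$. Difference quotients with step $h$ give $P_{T_0}\nabla F(y_a,x_a)$ with error $O(h)$.

Next read several tilts of $T_0$, each with fresh standard normal $\phi_r$. Before each tilt, permute $x_1,\dots,x_d$ among the first $d$ positions, so that the anchors share the derivatives evenly. Once an anchor has received $p-k$ of them, its directions together with $T_0$ span $\mathbb R^p$ almost surely. Least squares then gives its whole gradient.

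By (4.1) we obtain the matrix $\Gamma$ with columns $G(y_a,x_a)$, with error $O(h)$. Let $\hat S$ be the span of the left singular vectors of the estimate whose singular values exceed $\sqrt h$. Then $\|P_{\hat S}-P_S\|=O(h)$ almost surely, with a constant depending on the seed and the regression.

The Appendix counts the tilts, and gives the modification for spherical predictors and arbitrary $k$. No window depends on a reading in either case.

## 5. The role of the predictor distribution

Neither the tail condition nor the symmetry in Proposition 3.2 can simply be removed.

PROPOSITION 5.1. *For each $p\ge2$ there is a standardized spherical predictor, with a positive smooth density and finite moments of all orders, for which $V=\infty$ for all $1\le k<p$ and $1\le d<p$.*

PROPOSITION 5.2. *Let $k<d<p$. Then $V=\infty$ over the class of all regressions of structural dimension $d$ whose standardized predictor is bounded and has an unknown density.*

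The first example uses the classical fact that a law can differ from another only at frequencies missed by many projections (Gilbert (1955); see also Cuesta-Albertos *et al.* (2007)). The second uses functions invisible in finitely many projections, which are familiar in tomography (Smith *et al.* (1977)), and hides them in a random background.

## 6. Discussion

For normal predictors, the requirement $k>d$ in graphical regression comes from summarizing each plot by a subspace. With that summary and efficient views, the iteration of Chiaromonte and Cook (2002) is optimal. Without it, a view is worth $\rho_d(k)$ parameters rather than $d\max(k-d,0)$, and windows of every size suffice.

Our results count marginal views, not observations. The error bound $O(\tau^{1/(2k)})$ is slow, and the procedures compare nearly identical plots numerically. They establish what is possible and are not proposed for visual use. The lower bounds concern consistency, and the error they force may be very small when $p$ is large. They do not cover conditional or residual views, which involve $Q_TZ$.

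Two questions remain open. For normal predictors and $k<d$, we have found $V$ only up to a term bounded in $p$. We also do not know whether Proposition 5.2 extends to $k\ge d$.

## Appendix

### *Upper bounds*

PROOF OF PROPOSITION 4.1. The vector $(\arctan Y,Z)$ has an exponential moment, so $F$ is analytic. The even and odd parts of $F$ give its characteristic function, so $F$ determines the law of $(Y,Z)$.

If $O$ is orthogonal and fixes $S$ pointwise, then $(Y,OZ)\sim(Y,Z)$, so $F(y,Oz)=F(y,z)$. The gradient is orthogonal to the orbit of $z$, which gives (4.1) with $\lambda=(Q_Sz)'\nabla F/|Q_Sz|^2$. Under the assumptions of Proposition 3.2, $S$ has codimension at least 2, so $G$ is analytic on the connected set $\mathbb R\times(\mathbb R^p\setminus S)$. If $Z$ is normal, $e^{|z|^2/2}F$ depends on $z$ only through $P_Sz$. Then $G=\nabla F+Fz$, which is analytic everywhere.

Let $S_1\subseteq S$ be the span of the values of $G$, and suppose $S_1\ne S$. For every skew-symmetric $K$ vanishing on $S_1$, (4.1) gives $(Kz)'\nabla F=0$. Hence the law of $(Y,Z)$ is invariant under rotations fixing $S_1$ pointwise. Since $\dim S_1^\perp\ge2$, averaging over these rotations shows that, for any Borel set $B$, the probability $P(Y\in B\mid Z)$ is almost surely a function of $(P_{S_1}Z,|Q_{S_1}Z|)$.

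This probability is also a function of $(P_{S_1}Z,W)$, where $W$ is the projection of $Z$ on $S\cap S_1^\perp$. Given $P_{S_1}Z$ and $|Q_{S_1}Z|=r$, the vector $W$ has a positive density on the open ball of radius $r$. So, for almost every value of $P_{S_1}Z$ and $r$, the function is almost everywhere constant on that ball. The balls are nested, so the constant does not depend on $r$. Thus $S_1$ is a DRS, a contradiction.

It follows that $G$ spans $S$ at some $d$ points. Unless $S=\{0\}$, a minor of order $\dim S$ of the matrix $(G(y_a,x_a))_a$ is therefore a nonzero analytic function on a connected open set of full measure. Its zeros form a null set. ∎

PROOF OF PROPOSITION 4.2. Omit $y_i$ from the notation. For $i=r$ use

$$\{F(x_i+h_i\phi_i)-F(x_i)\}/h_i=\phi_i'\nabla F(x_i)+O(h).$$

For $i<r$, the point $v=x_i+hx_r$ lies in $T_0$, and $\tilde v=(x_i+h_i\phi_i)+h(x_r+h_r\phi_r)$ lies in the tilt. Since $h_i\le h^2h_r$, we have $\tilde v-v=hh_r\{\phi_r+O(h)\}$. Therefore

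$$\{F(\tilde v)-F(v)\}/(hh_r)=\phi_r'\nabla F(x_i)+O(h).$$

All denominators are at least $h^{2k-1}$, and the reading errors are $O(h^{2k})$. ∎

PROOF OF THE UPPER BOUND IN PROPOSITION 3.1. We claim that $n\ge2$ tilts can give every anchor at least $\lfloor n\rho/d\rfloor$ derivatives. Number the anchors and the first $d$ positions from $0$ to $d-1$, so that position $i$ is worth $k-i$ derivatives. Since $\rho/d=k-(d-1)/2$, we need $n$ permutations under which each anchor's positions sum to at most $\lceil n(d-1)/2\rceil$.

A permutation and its reverse give every anchor the sum $d-1$, so only $n=3$ needs attention. Let $q=\lfloor d/2\rfloor$. Place anchor $a$ first at $a$, and then at $(a+q)\bmod d$. The resulting sums are $q,q+1,\dots,3q$ if $d$ is odd. If $d$ is even they are $q,q+2,\dots,3q-2$, each occurring twice. In both cases the $j$th smallest, counting from $0$, is at most $q+j$. Give that anchor the third position $d-1-j$. Its total is at most $q+d-1=\lceil3(d-1)/2\rceil$, which proves the claim.

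Now let $n=\lceil d(p-k)/\rho\rceil$. Since $\rho_d(p)=\rho+d(p-k)$, the right side of (3.1) equals $n+1$. If $n\ge2$, the claim shows that $T_0$ and $n$ tilts suffice in Subsection 4.3. If $n=1$ and $p\le2k-d+1$, one tilt suffices, since each anchor receives at least $k-d+1\ge p-k$ derivatives. The remaining cases with $n=1$ form the exceptional range, and there two tilts suffice. ∎

PROOF OF THE UPPER BOUND IN PROPOSITION 3.2. Consider $d$ anchors with linearly independent $x_a$, and a subspace $U$ of dimension $n$. For each of the $d$ cyclic orderings of the anchors, take the first $\min(k,d)$ vectors $x_a$ and complete them, if necessary, to a basis of a window. Read this window and $\lceil n/\rho\rceil$ tilts of it, with the $\phi_r$ independent standard normal in $U$.

Over the $d$ orderings, each anchor occupies each of the first $\min(k,d)$ positions once. It thus receives $\rho\lceil n/\rho\rceil\ge n$ derivatives. So $d+d\lceil n/\rho\rceil$ views give all the vectors $P_U\nabla F(y_a,x_a)$ with error $O(h)$. If the $x_a$ are orthogonal to $U$, these vectors equal $P_UG(y_a,x_a)$.

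Let $A,A^*,E$ be spanned by three disjoint sets of $d$ columns of a uniformly random orthogonal matrix. Draw $d$ anchors with $x_a$ standard normal in $A$, and $d$ more in $A^*$, all with standard normal $y$-coordinates. In each set, the matrix of the $x_a$ has a rotation-invariant law and a nonsingular Wishart Gram matrix, and hence a density. By Proposition 4.1, the corresponding matrices $\Gamma,\Gamma^*$ of values of $G$ both have range $S$ almost surely.

Apply the construction with $U=A^\perp$ to the first set, and with $U=A+E$ to the second. This estimates $Q_A\Gamma$, and so $P_E\Gamma$, as well as $P_A\Gamma^*$ and $P_E\Gamma^*$. Almost surely $P_E$ is injective on $S$. Then $\Gamma=\Gamma^*(P_E\Gamma^*)^+P_E\Gamma$, where $+$ denotes the Moore–Penrose inverse, and therefore

$$\Gamma=Q_A\Gamma+P_A\Gamma^*(P_E\Gamma^*)^+P_E\Gamma.$$

Substitute the estimates, discarding singular values below $\sqrt h$ before inverting. This gives $\Gamma$ with error $O(h)$, and $\hat S$ follows as in Subsection 4.3. The number of views is

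$$2d+d\lceil(p-d)/\rho\rceil+d\lceil2d/\rho\rceil\le d(p+d)/\rho+4d.\qquad∎$$

### *Adaptive semialgebraic questions*

A family of sets or functions is *semialgebraic* if it is so jointly in its parameter and its argument. We use four standard facts (Bochnak *et al.* (1998); for the last, also Wongkew (1993)).

1. Sets and functions defined from a semialgebraic family by first-order formulas again form one. This includes derivatives and implicit functions.
2. A semialgebraic function on a cube is $C^2$ on an open set of full measure.
3. The members of a semialgebraic family of sets meet each line in a uniformly bounded number of points and intervals.
4. For such a family of subsets of the unit cube, the $s$-neighborhoods of their boundaries have volume at most $Cs$ within the cube, with $C$ depending only on the family.

Let $\{g_\theta\}$ be a semialgebraic family of real functions on $[0,1]^D$. A *strategy with $n$ questions* observes $g_{\theta_1}(u),\dots,g_{\theta_n}(u)$ and returns $\hat u$. Each $\theta_i$, and $\hat u$, is a Borel function of the preceding answers.

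LEMMA A.1. *Let $\alpha(\varepsilon)$ be the supremum, over strategies with $n$ questions, of the volume of $\{u:|\hat u-u|\le\varepsilon\}$. If $n<D$, then $\alpha(\varepsilon)\to0$ as $\varepsilon\to0$.*

PROOF. We use induction on $n$, for all $D>n$ and all families at once. The case $n=0$ is clear. Let $n\ge1$, let $g$ be the first question, and fix a positive integer $R$. Constants $C$ depend only on the family.

Among the interior points near which $g$ is $C^2$, let $B_0$ be the set where $\nabla g=0$. Let $A_j$ be the set where $\nabla g\ne0$ and $j$ is the first index maximizing $|\partial_jg|$. On $A_j$ put $v_l=\partial_lg/\partial_jg\in[-1,1]$, and define

$$B_j=\{u\in A_j:|\partial_jv_l|\le R\text{ for all }l\}.$$

A line parallel to axis $j$ meets $\{u\in A_j:|\partial_jv_l|>R\}$ in at most $C$ points and intervals. On each interval $v_l$ is monotone, so its length is at most $2/R$. Thus $B_0,\dots,B_D$ cover the cube up to volume $C/R$.

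Divide the cube into cells of side $s=1/R$. Call a cell *good* if the concentric closed cube of side $2Ds$ lies in one of the $B_j$. Any other cell either misses all the $B_j$ or lies within $Cs$ of one of their boundaries. The cells that are not good therefore have total volume at most $C/R$.

Take a good cell whose enlargement lies in $B_1$; other indices $j\ge1$ are treated alike. Write $u=(u_1,w)$. Let $(c_1,c)$ be the center of the cell, and $K$ the range of $w$ in it. For $|a-c_1|\le Ds/2$ and $w\in K$, let $\Psi(a,w)=x(1)$, where

$$\dot x(t)=-\sum_{l\ge2}v_l\big(x(t),\,c+t(w-c)\big)(w_l-c_l),\qquad x(0)=a.$$

Since $|\dot x|\le(D-1)s/2$, the path stays in the enlarged cube. Solving backwards shows that the points $(\Psi(a,w),w)$ cover the cell. The function $g$ is constant along the path, so

$$g(\Psi(a,w),w)=g(a,c).$$

As $\partial_1g\ne0$, this equation determines $\Psi$ within the enlarged cube. Hence $\Psi$ is semialgebraic jointly in its arguments and in $\theta_1$, $s$ and the center. Differentiating the differential equation in $a$ gives $0<\partial_a\Psi\le e^{(D-1)Rs/2}\le e^D$. If the enlargement lies in $B_0$, take $\Psi(a,w)=a$.

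For fixed $a$, the first answer is constant on the surface $\{(\Psi(a,w),w):w\in K\}$. On it, the strategy estimates $w$ by $n-1$ questions of the form $g_\theta(\Psi(a,w),w)$. After rescaling $K$, all such questions belong to one semialgebraic family on $[0,1]^{D-1}$. Let $\alpha_1$ be its function in the statement, for $n-1$ questions.

The successful $w\in K$ have measure at most $s^{D-1}\alpha_1(R\varepsilon)$. Integrating over $a$ and using the bound on $\partial_a\Psi$, the successful part of the cell has volume at most $De^Ds^D\alpha_1(R\varepsilon)$. Summing over the cells gives

$$\alpha(\varepsilon)\le C/R+De^D\alpha_1(R\varepsilon).$$

Let $\varepsilon\to0$, using the induction hypothesis, and then let $R\to\infty$. ∎

Conditioning on the seed extends the lemma to randomized strategies. So if $u$ is uniform on $[0,1]^D$, no sequence of strategies with fewer than $D$ questions achieves $\hat u-u\to0$ in probability.

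LEMMA A.2. *Let $L(u)$ be a semialgebraic $p\times d$ matrix function and $M=LL'$. For any window $T$, the matrix $P_TMP_T$ is determined by $\rho_d(k)$ questions from one semialgebraic family. If $T$ shares a $j$-dimensional subspace with a window already treated, $\rho_d(k)-\rho_d(j)$ questions suffice.*

PROOF. Take a basis $t_1,\dots,t_k$ of $T$. Apply Gram–Schmidt to $L't_1,\dots,L't_k\in\mathbb R^d$, skipping zero residuals. The $r$th vector has at most $\min(r,d)$ coordinates in the resulting basis. These coordinates, padded with zeros, are semialgebraic in $(t_1,\dots,t_k,u)$ and determine every $t_r'Mt_l$. Those with $r\le j$ are determined by $(t_r'Mt_l)_{r,l\le j}$, so they are already known if $t_1,\dots,t_j$ lie in the shared subspace. ∎

### *Lower bounds*

We repeatedly identify central subspaces by the following remark. Suppose $Z$ has a density, and $P(Y=1\mid Z=z)$ agrees on a set of positive probability with a function $q$ analytic on $\mathbb R^p$. Then $q$ is constant along every direction $w$ orthogonal to a DRS. Indeed, by Fubini's theorem, $q$ is constant on a subset of positive length of each line in a non-null family of lines parallel to $w$. Analyticity then gives $\partial_wq\equiv0$.

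Fix $J\ge2$, and let $\gamma_\Sigma$ be the $N(0,\Sigma)$ density. For $Z\sim N(0,I)$ and a positive semidefinite $M$ of rank at most $d$ with $\|M\|\le1/(2J)$, define $Y\in\{0,1\}$ by

$$P(Y=1\mid Z=z)=q(z)=\frac12+2^{-J-d-1}\sum_{j=0}^J(-1)^j\binom Jj\frac{\gamma_{I-jM}(z)}{\gamma_I(z)}.\tag{A.1}$$

Each density ratio is at most $2^{d/2}$, so $0<q<1$. Moreover,

$$E(Ye^{t'Z})=e^{|t|^2/2}\left\{\tfrac12+2^{-J-d-1}(1-e^{-t'Mt/2})^J\right\}.\tag{A.2}$$

The range of $M$ is a DRS. The expression in braces equals $Eq(Z+t)$ and is constant along $w$ only if $Mw=0$. By the remark, the range of $M$ is the central subspace.

Restricting (A.2) to $t\in T$ shows that the view of $T$ is a regression of the same form, with $P_TMP_T$ in place of $M$. So the view depends only on $P_TMP_T$, and $S_{Y|P_TZ}=P_TS$. Finally, $P(Y=1)=1/2$, and the moments of $Z\mid Y$ of order below $2J$ are those of $N(0,I)$.

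In the next three proofs, $u$ is uniform on a cube and independent of the seed, and the readings are exact. By dominated convergence, a consistent procedure has $\|P_{\hat S}-P_{S(u)}\|\to0$ in probability.

PROOF OF THE LOWER BOUND IN PROPOSITION 3.1. Let $D=\rho_d(p)$. Let $L(u)$ be the $p\times d$ matrix with zeros above the diagonal and remaining entries $\delta(1+u_i)$, $i=1,\dots,D$. For small $\delta>0$, use $M(u)=L(u)L(u)'$ in (A.1), and call its range $S(u)$. By uniqueness of the Cholesky factor, $M(u)$ determines $u$.

We first show that a consistent procedure yields a consistent estimate of all of $u$. Let $\hat u$ be a Borel choice of minimizer over $v\in[0,1]^D$ of

$$\|P_{S(v)}-P_{\hat S}\|+\|P_{T_1}\{M(v)-M(u)\}P_{T_1}\|.$$

This uses $u$ only through $\hat S$ and $P_{T_1}M(u)P_{T_1}$. The minimum is at most $\|P_{S(u)}-P_{\hat S}\|$, so it tends to zero in probability.

The triple $(T_1,u,\hat u)$ lies in a compact space. In any of its weak limits as $\tau\to0$, the window $T_1$ is independent of $u$, and almost surely

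$$S(\hat u)=S(u),\qquad P_{T_1}\{M(\hat u)-M(u)\}P_{T_1}=0.$$

For fixed $T$, the matrix $P_TL(u)$ has rank $d$ for almost every $u$. This holds because $k\ge d$, the subspaces $S(u)$ cover an open subset of the Grassmannian, and rank deficiency is a polynomial condition. The first equality gives $M(\hat u)-M(u)=L(u)BL(u)'$ for some matrix $B$, and the second then forces $B=0$. Thus $\hat u=u$ in every weak limit, and $\hat u-u\to0$ in probability.

By Lemma A.2, a procedure with $m$ views, followed by the computation of $\hat u$, is a strategy with $m\rho$ questions. Lemma A.1 gives $m\rho\ge\rho_d(p)$.

In the exceptional range, any two windows share a subspace of dimension $j=2k-p$, where $1\le j\le d-2$. Two views then amount to

$$2\rho_d(k)-\rho_d(j)=\rho_d(p)-\binom{d-j}{2}<D$$

questions, which is too few. ∎

PROOF OF THE LOWER BOUND IN PROPOSITION 3.2. Let $D=d(p-d)$, and regard $u$ as a $(p-d)\times d$ matrix. Let $S(u)$ be the column span of $(I_d,u')'$, and $L(u)$ its Gram–Schmidt orthonormal basis. Take

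$$P(Y=1\mid Z)=\tfrac12+\psi(|L(u)'Z|^2),$$

where $\psi$ is a nonzero linear combination of the functions $e^{-jv}$, $j\ge1$, with $|\psi|\le1/2$. Choose it so that $\psi(|L'Z|^2)$ is orthogonal to all polynomials in $Z$ of degree below $2J$. These are finitely many linear conditions, and by sphericity they do not depend on $u$. The law of $Y$ and the moments of $Z\mid Y$ of order below $2J$ are then constant over the family. By the remark, the central subspace is $S(u)$.

Let $t$ be a $p\times k$ orthonormal basis matrix of $T$. By sphericity, the law of $(L'Z,t'Z)$ depends only on $L't$. Replacing $L$ by $LO$, with $O$ orthogonal, leaves $|L'Z|$ unchanged. So the view depends only on $t'LL't$.

The map $u\mapsto S(u)$ is continuous and injective on the cube, so a consistent $\hat S$ yields a consistent $\hat u$. Lemmas A.1 and A.2 give $m\rho\ge D$. ∎

PROOF OF PROPOSITION 2.1. Take $S=S(u)$ as in the preceding proof, and use (A.1) with $M=P_S/(2J)$. The $i$th answer, $P_{T_i}S$, is equivalent to $T_i\cap S^\perp$. Put $N_i=\sum_{j\le i}(T_j\cap S^\perp)$. We show by induction that, given the seed and $i$ answers, $S$ has a density on the Grassmannian of $d$-dimensional subspaces of $N_i^\perp$. This holds for $i=0$.

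Let $\tilde T=Q_{N_{i-1}}T_i$, of dimension $l\le k$. Since

$$N_i=N_{i-1}+(\tilde T\cap S^\perp),\qquad T_i\cap S^\perp=T_i\cap N_i,$$

the new answer is equivalent to $\tilde T\cap S^\perp$. If $l\le d$, this is almost surely $\{0\}$ and carries no information.

If $l>d$, choose an orthonormal basis of $N_{i-1}^\perp$ that begins with a basis of $\tilde T$. In these coordinates $S$ is almost surely the column span of $(I_d,C_1',C_2')'$, where $C_1$ has $l-d$ rows and $(C_1,C_2)$ has a density. The answer is equivalent to $C_1$. Given $C_1$, the matrix $C_2$ has a density and provides a chart of the Grassmannian of $N_i^\perp$. This completes the induction.

The entries of $C_1$ are semialgebraic in $u$ and the basis. So each answer is almost surely determined by at most $d\max(k-d,0)$ questions. Lemma A.1 gives $md\max(k-d,0)\ge d(p-d)$. ∎

### *The examples of Section 5*

PROOF OF PROPOSITION 5.1. Let $\chi$ be a nonzero real radial Schwartz function with compactly supported Fourier transform. Normalize $\chi^2*\gamma_I$ to a density and rescale it to covariance $I$. This density is positive and smooth and has all moments. Its characteristic function $\varphi$ vanishes outside a ball, say of radius $b$.

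For a unit vector $\beta$, let $P(Y=1\mid Z)=\{1+\cos(R\beta'Z)\}/2$. The central subspace is $\operatorname{Span}(\beta)$, and

$$E\{(2Y-1)e^{it'Z}\}=\{\varphi(t+R\beta)+\varphi(t-R\beta)\}/2.$$

If $|Q_T\beta|>b/R$, this vanishes on $T$. The view is then the same as for a fair coin independent of $Z$.

Run a consistent procedure with $m$ views on the coin, with exact readings. It returns $\{0\}$ with probability tending to one. Draw $\beta$ uniformly and independently. For $R$ large, depending only on $m,k,p$, all $m$ windows satisfy $|Q_T\beta|>b/R$ with probability at least $1/2$. On this event the procedure returns the same answer for the regression indexed by $\beta$. Averaging over $\beta$ contradicts consistency. ∎

PROOF OF PROPOSITION 5.2. Suppose $m\ge3$ views suffice. We construct predictors $X$ that all have the same mean and covariance. One affine map standardizes all of them and carries windows to windows, so we may work with $X$.

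*The regressions.* Fix a $d$-dimensional subspace $S_0$. With $c_0=2$ and $c_1=4^{m+3}$, put

$$U_y=\{x:|Q_{S_0}x|<2,\ 2c_y<|P_{S_0}x|<4^{m+1}c_y\},\qquad y=0,1.$$

Let $\psi(r)$ equal $r^2$ on $[0,1]$, $0$ on $(1,c_1)$, and $1$ on $[c_1,\infty)$. Choose a $d$-dimensional $S_1\ne S_0$ so close to $S_0$ that $\psi(|P_{S_a}x|)=y$ on $U_y$ for both $a=0,1$. Under hypothesis $a$, let $P(Y=1\mid X)=\psi(|P_{S_a}X|)$.

Let $H$ be the space of pairs $(\xi_0,\xi_1)$ in the Sobolev space $H_0^{2p}(U_0)\times H_0^{2p}(U_1)$ whose sum has vanishing moments of order at most 2. On bounded domains, $H_0^{2p}$ embeds in $H_0^p$ by a Hilbert–Schmidt map, and $H_0^p$ embeds in the bounded continuous functions. So there is a bounded centered Gaussian pair $\xi$ with Cameron–Martin space $H$. Scale the norm of $H$ so that $\max_y\|\xi_y\|_\infty\le1$ with probability at least $0.9$.

Let $\kappa$ be smooth, positive on the open unit ball, and zero elsewhere. On the event just described, give $X$ the density proportional to

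$$\varepsilon\kappa+1_{U_0}+1_{U_1}+\xi_0+\xi_1.$$

Its normalizing constant, mean and covariance do not depend on $\xi$. By the remark preceding (A.1), the central subspace under hypothesis $a$ is $S_a$. Passing from $a=0$ to $a=1$ adds $\varepsilon(-w,w)$ to the unnormalized joint densities for $Y=0$ and $Y=1$, where

$$w(x)=\kappa(x)\big(|P_{S_1}x|^2-|P_{S_0}x|^2\big).$$

*Hiding the difference.* Given any windows $T_1,\dots,T_m$, we can choose $\theta_{iy}\in S_0\cap T_i^\perp$ of length $4^ic_y$, because $k<d$. Write $\Delta_\theta f=f-f(\cdot-\theta)$, and put

$$w_y=w-\Delta_{\theta_{1y}}\cdots\Delta_{\theta_{my}}w.$$

This is a signed sum of $2^m-1$ translates of $w$. The translations lie in $S_0$ and have lengths between $8c_y/3$ and $4^{m+1}c_y/3$, so $w_y$ is supported in $U_y$. It has the same marginal as $w$ on every $T_i$. Since $m\ge3$, it also has the same moments up to order 2. Hence $v=\varepsilon(-w_0,w_1)$ belongs to $H$ and changes the $m$ views exactly as $\varepsilon(-w,w)$ does. Moreover, $\|v\|_H\le C\varepsilon$, with $C$ independent of the windows.

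*Comparing the hypotheses.* Supply as readings the views rounded to a sufficiently fine finite grid. Their cell masses are finitely many affine functionals of $\xi$. They are defined for every $\xi$, and we let the procedure act arbitrarily if a mass is negative.

Orthonormalize the linear parts of these functionals on $H$, in the order in which they occur. A functional that depends linearly on earlier ones can be dropped, since the same relation holds at $v$ and hence at $\varepsilon(-w,w)$. Under hypothesis 0, the resulting centered observations are independent standard normals. Under hypothesis 1, each has its conditional mean shifted by an amount determined by the past. On every run these shifts are coefficients of the corresponding $v$ in an orthonormal system. By Bessel's inequality, their squares sum to at most $C^2\varepsilon^2$.

The Kullback–Leibler divergence between the two laws of the readings and seed is thus at most $C^2\varepsilon^2/2$, for every $\tau$. For small $\varepsilon$, Pinsker's inequality bounds their total variation distance by $0.1$. But consistency and dominated convergence would let us identify $a$ with probability at least $0.9-o(1)$ under each hypothesis, a contradiction. ∎
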